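\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cc}[1]{\textcircled{\scriptsize #1}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step #1:}}
\setlist[enumerate]{label=\protect\cc{\arabic*}}

\begin{document}

\title{Ohta--Kawasaki energy for amphiphiles with small heads:\\
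condensation into large compound micelles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We describe the global minimizers of the degenerate Ohta--Kawasaki energy for amphiphiles in $\R^3$, for every mass, when the head-to-tail volume ratio $\zeta$ is sufficiently small. Below a critical mass, asymptotic to $216\pi\sqrt{\zeta/10}$, the minimizer is exactly the spherical micelle. Above it, every minimizer is a single, nearly round, water-free body that contains nearly spherical inverse micelles. The minimum energy is a volume term plus a positive surface term. Thus partial localization fails for small $\zeta$, and the conjectured membranes shaped like triply periodic minimal surfaces are not global minimizers in this regime. In the plane, we show that a honeycomb beats the bilayer for all $\zeta\leq1/3$, which disproves the conjectured elastica limit in that range.
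\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and motivation}

Amphiphiles in water usually build objects that are thin in at least one direction, such as membranes, threads and small micelles. The reason is that each hydrophobic tail must stay close to a hydrophilic head. Peletier and R\"oger \cite{PR} called this behavior partial localization. There is, however, another way to keep heads near tails. The heads can gather in small pockets, called inverse micelles, inside a body of tails, and the body can then be arbitrarily thick. Such aggregates are observed for block copolymers with very short hydrophilic blocks and are known as large compound micelles \cite{ZE}.

We study this alternative in the model of Du, Scott and Xu \cite{DSX}. Tails and heads occupy disjoint sets $U,V\subset\R^n$ with $|U|=m$ and $|V|=\zeta m$, and water fills the remaining space. The energy is
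\begin{equation}\label{energy}
E(U,V)=\Per U+\frac12\Big\|\one_U-\frac{\one_V}{\zeta}\Big\|^2,
\qquad \|f\|^2:=\iint f(x)\,G(x-y)\,f(y)\,dx\,dy,
\end{equation}
where $G$ is the fundamental solution of $-\Delta$. The coefficient $\gamma$ of the nonlocal term in \cite{DSX} has been scaled to $1$. Unless stated otherwise, $n=3$ and $G(x)=(4\pi|x|)^{-1}$. We write $I(m)$ for the infimum of $E$, and
\[
e(\zeta):=\inf_{m>0}I(m)/m .
\]
The spherical micelle is the pair in which $U$ is a ball and $V$ is the adjacent concentric shell. The main question about \eqref{energy} is what replaces it when $m$ is large.

\subsection{Results in the existing literature}

We take the following result as known. It is proved for $\zeta=1$ in \cite[Theorems 3.1 and 3.2]{BK}, and its extension to all $\zeta$ is recorded in \cite[Proposition 1.1]{DSX}.

\begin{proposition}\label{known}
For all $m,\zeta>0$ a global minimizer exists. For every global minimizer, $U$ is, up to a null set, a bounded open set with smooth boundary.
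\end{proposition}

\subsubsection*{Amphiphiles in water}

For $\zeta=1$, van Gennip and Peletier \cite{vGP} proved that $I(m)$ grows linearly, and Bonacini and Kn\"upfer \cite{BK} proved that the spherical micelle is optimal up to a critical mass. For general $\zeta$ and large $m$, Du, Scott and Xu \cite[Figure 1]{DSX} proposed a phase diagram on the basis of asymptotics and simulations. As $\zeta$ decreases, it passes from spherical micelles to cylindrical micelles and then to liposomes. For all $\zeta<\zeta_0=2(\sqrt2-1)$ it predicts a bilayer membrane that resembles a triply periodic minimal surface. All of these phases are partially localized. For $n=2$ they conjectured an elastica Gamma-limit, and hence bilayers, for all $0<\zeta<\zeta_1\approx1.82$ \cite[Conjecture 3.7]{DSX}.

\subsubsection*{Two phases in a container}

Without water, and in a prescribed container, \eqref{energy} becomes the usual sharp interface Ohta--Kawasaki energy. Alberti, Choksi and Otto \cite{ACO} showed that its minimum on a large cube equals a volume term up to an error of surface order. Reggiani \cite{Re1,Re2} recently proved that lamellae are optimal at and near symmetric composition, in compatible boxes. At small volume fraction the energy asymptotics are governed by the liquid drop model; see Choksi and Peletier \cite{CP}, Kn\"upfer, Muratov and Novaga \cite{KMN}, Emmert, Frank and K\"onig \cite{EFK}, and Frank, Lewin and Seiringer \cite{FLS}. Chodosh and Gianocca \cite{CG} proved that the optimal liquid drop is a ball.

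These small volume fraction results are the closest to ours. In all of them the region filled by the material is given in advance. In \eqref{energy} this region is the main unknown, and it could be thin, disconnected, or riddled with water channels.

\subsection{Our contributions}

We use the constants
\[
\mu=\sqrt[3]{243/20}\approx2.30,\qquad r_*=\sqrt[3]{15/2},\qquad
m_c=\tfrac{4\pi}{3}(6\mu)^{3/2}\sqrt\zeta=216\pi\sqrt{\zeta/10}.
\]
Let $r_m$ be the radius of a ball of volume $m$. Put $\xi=0$ for $m\leq m_c$, and otherwise define $\xi\in(0,1)$ by
\begin{equation}\label{xi}
1-3\xi^2+2\xi^3=(m_c/m)^{2/3}.
\end{equation}

\begin{theorem}\label{shape}
Let $n=3$. For every $\eps\in(0,1)$ there is $\zeta_\eps>0$ such that the following holds for all $\zeta<\zeta_\eps$, all $m>0$ and every global minimizer $(U,V)$, after a translation. We have
\[
U=\Omega\setminus(\overline{D_1}\cup\dots\cup\overline{D_k}),\qquad k\geq0,
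\]
with smooth open sets $D_i\Subset\Omega$ that have the following properties.
\begin{enumerate}
\item $\partial\Omega$ is diffeomorphic to a sphere, $B_{(1-\eps)r_m}\subset\Omega$, and $\Omega\cup V\subset B_{(1+\eps)r_m}$.
\item Each $D_i$ is contained in $V$, so $\Omega$ contains no water. The boundary of $\zeta^{-2/3}D_i$ is $\eps$-close in $C^1$ to a sphere of radius $r_*$. The distances of the $D_i$ from each other and from $\partial\Omega$ are at least $\zeta^{2/3}/\eps$.
\item The number of inverse micelles satisfies $|10\pi\zeta k/m-\xi^3|\leq\eps$.
\item There is $m_0=m_0(\zeta)$ with $|m_0/m_c-1|\leq\eps$ such that $(U,V)$ is exactly the spherical micelle if $m<m_0$, and $k\geq1$ if $m>m_0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{expansion}
Let $n=3$. For every $\eps>0$ there is $\zeta_\eps>0$ such that for all $\zeta<\zeta_\eps$ and all $m>0$,
\[
\big|I(m)-e(\zeta)\,m-4\pi r_m^2\big|\leq\eps\,r_m^2
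\qquad\text{and}\qquad
\big|\zeta^{-1/3}e(\zeta)-\mu\big|\leq\eps .
\]
\end{theorem}

\begin{remark}\leavevmode
\begin{enumerate}
\item Since $\zeta_\eps$ does not depend on $m$, we may fix a small $\zeta$ and let $m\to\infty$. The aggregate then grows like $m^{1/3}$ in all three directions. Its interface consists of about $m/(10\pi\zeta)$ spheres and has no handles. So the phase diagram of \cite{DSX} needs an additional phase at small $\zeta$, and this phase is not partially localized.
\item The bilayer, cylindrical and spherical candidates in \cite{DSX} have energy-to-mass ratios that stay bounded away from zero as $\zeta\to0$. They miss the optimal value by a factor of order $\zeta^{-1/3}$.
\item The threshold $\zeta_\eps$ comes from a compactness argument and is not explicit.
\end{enumerate}
\end{remark}

In the plane, an elementary construction rules out bilayers in an explicit range.

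\begin{proposition}\label{planar}
Let $n=2$ and $0<\zeta\leq1/3$. Then $\limsup_{m\to\infty}I(m)/m$ is strictly smaller than the bilayer value $\sqrt[3]{9(\zeta+1)/8}$. Consequently, the first statement of \cite[Conjecture 3.7]{DSX} is false for these $\zeta$.
\end{proposition}

The main difficulty in Theorem \ref{shape} is that the shape of $\Omega$ is decided at order $m^{2/3}$, while the term of order $m$ is not known exactly. Any estimate of $e(\zeta)$ with a nonzero error is therefore useless for large $m$. We get around this in two steps. First we show that a failure of charge balance can be repaired anywhere, at a fixed price per unit charge, by nucleating inverse micelles. This lets us cut and paste configurations along arbitrary sets of finite perimeter. We then deduce an area law: the optimal cost of filling any set is a constant times its volume, up to a small multiple of its perimeter. The unknown constant cancels when sets of equal volume are compared, and $\Omega$ turns out to be almost isoperimetric at every scale.

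The paper is arranged as follows. In Section \ref{sec:rescaled} we rescale the energy and prove the nucleation lemma. In Section \ref{sec:blowup} we classify the blow-up limits of minimizers. Section \ref{sec:area} contains the area law, and Section \ref{sec:outer} treats the shape of $\Omega$. In Section \ref{sec:count} we count the inverse micelles and finish the proofs of both theorems. Section \ref{sec:discussion} lists open questions. Appendix \ref{app:cavity} identifies the optimal cavity, and Appendix \ref{app:honeycomb} proves Proposition \ref{planar}.

\section{Rescaled energy functional}\label{sec:rescaled}

We measure lengths in units of $\zeta^{2/3}$ and energies in units of $\zeta^{4/3}$. The energy becomes
\[
\Per U+\tfrac12\|\zeta\one_U-\one_V\|^2,\qquad |U|=M:=m/\zeta^2,\qquad |V|=\zeta M .
\]
Its minimum is $\cI(M)=\zeta^{-4/3}I(m)$. We define $R$ by $|B_R|=M$.

Until Section \ref{sec:end} we assume that $\zeta$ is small and that $M\geq1/\zeta$, that is, $m\geq\zeta$. In particular $R\to\infty$ as $\zeta\to0$. The letters $c,C$ denote positive constants independent of $\zeta$ and $M$. The letter $\delta$ denotes a positive quantity that depends only on $\zeta$ and tends to $0$ with $\zeta$. All three may change from line to line.

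\subsection{Capped potentials}

As in \cite{BKR}, we eliminate $V$ by means of an obstacle problem. We also allow an upper obstacle.

\begin{definition}
For a bounded measurable set $U$ and $\Lambda\in(0,\infty]$, put $\rho_U=\zeta\one_U-\one_{\R^3\setminus U}$ and
\[
J_U(\psi)=\int\Big(\rho_U\psi-\frac12|\nabla\psi|^2\Big),\qquad
\cN_\Lambda(U)=\max\big\{J_U(\psi):\psi\in\dot H^1(\R^3),\ 0\leq\psi\leq\Lambda\big\}.
\]
We write $\cN=\cN_\infty$ and $\cE(U)=\Per U+\cN(U)$.
\end{definition}

\begin{lemma}\label{obstacle}
The maximizer $\psi$ is unique, has compact support, and lies in $W^{2,p}$ for all $p<\infty$. Moreover:
\begin{enumerate}
\item $\Delta\psi\geq\one_{\{\psi>0\}\setminus U}-\zeta\one_U$.
\item If $\psi(x)>0$ and $B_r(x)\cap U=\varnothing$, then $\sup_{B_r(x)}\psi\geq r^2/6$.
\item For $\Lambda=\infty$, denote the maximizer by $\phi_U$ and put $V_U=\{\phi_U>0\}\setminus U$. Then $-\Delta\phi_U=\zeta\one_U-\one_{V_U}$ and $|V_U|=\zeta|U|$. For every integrable $v$ with $0\leq v\leq1-\one_U$,
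\[
\cN(U)=\frac12\int|\nabla\phi_U|^2\leq\frac12\|\zeta\one_U-v\|^2,
\]
with equality only for $v=\one_{V_U}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Existence and uniqueness follow from the direct method and strict concavity. The standard theory of obstacle problems \cite[Chapter IV]{KS} gives $\psi\in W^{2,p}_{\rm loc}$, with $-\Delta\psi\leq\rho_U$ on $\{\psi>0\}$ and $-\Delta\psi\geq\rho_U$ on $\{\psi<\Lambda\}$. Since $\Delta\psi=0$ a.e.\ on $\{\psi=0\}$, we get \cc1. Hence $\psi\leq\zeta G*\one_U$ is bounded. The maximum principle for $\psi-|\cdot-x|^2/6$ on $B_r(x)\cap\{\psi>0\}$ gives \cc2, and therefore the support is compact.

If $\Lambda=\infty$, then $\rho_U\leq0$ a.e.\ on $\{\phi_U=0\}$, so this set meets $U$ in a null set. This gives the equation for $\phi_U$. Testing it with $1$ and with $\phi_U$ gives $|V_U|$ and $\cN(U)$. Finally, $f=\zeta\one_U-v$ satisfies $f\geq\rho_U$, so
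$\frac12\|f\|^2\geq J_U(\phi_U)+\frac12\|f+\Delta\phi_U\|^2$.
\end{proof}

Thus $\cI(|U|)\leq\cE(U)$ for every bounded $U$, and every minimizer has $V=V_U$.

\subsection{Nucleation of inverse micelles}

A cavity $D$ in the tail phase may contain water as well as heads. Its least possible cost per unit charge is
\begin{equation}\label{mu0}
\mu_0=\inf\bigg\{\frac{\Per D+\frac12\|v\|^2}{\int v}:\ D\text{ bounded},\ 0\leq v\leq\one_D,\ v\neq0\bigg\}.
\end{equation}
For a full ball of radius $r$ the quotient is $3/r+r^2/5$, whose minimum $\mu$ is attained at $r=r_*$. Hence $\mu_0\leq\mu<3$.

\begin{lemma}\label{nucleation}
Fix a finite $\Lambda>\mu_0$. There is $C_\Lambda$ such that the following holds for all small $\zeta$. For every bounded set $U$ of finite perimeter there are $\widetilde U\subset U$ and an integer $j\geq0$ with
\[
|U\setminus\widetilde U|\leq C_\Lambda j,\qquad
\cE(\widetilde U)+j/C_\Lambda\leq\Per U+\cN_\Lambda(U).
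\]
If $j=0$, then $\phi_U<\Lambda$ everywhere.
\end{lemma}

\begin{proof}
Choose $(D,v)$ as in \eqref{mu0} with $2a:=\Lambda\int v-\Per D-\frac12\|v\|^2>0$, and choose $L$ with $D\subset B_L$. Let $\psi$ be the maximizer for $\cN_\Lambda(U)$. If $\max\psi<\Lambda$, then $\psi=\phi_U$ by concavity, and we stop.

Otherwise we may assume $\psi(0)=\Lambda$. Lemma \ref{obstacle}-\cc1 and Green's formula give
\[
\frac1{4\pi r^2}\int_{\partial B_r}(\Lambda-\psi)
+\int_{(B_r\cap\{\psi>0\})\setminus U}\Big(G-\frac1{4\pi r}\Big)\leq\frac{\zeta r^2}6 .
\]
Both terms are nonnegative. Using this for $r\leq2L$, we obtain $\int_{B_L}(\Lambda-\one_U\psi)\leq C_\Lambda\zeta$.

Put $U_1=U\setminus D$, so that $\rho_{U_1}\leq\rho_U-v\one_U$. Since $\psi$ maximizes a quadratic functional over a convex set, every admissible $\psi'$ satisfies $J_U(\psi')\leq\cN_\Lambda(U)-\frac12\int|\nabla(\psi'-\psi)|^2$. Therefore
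\[
J_{U_1}(\psi')\leq\cN_\Lambda(U)-\int v\one_U\psi+\frac12\|v\one_U\|^2
\leq\cN_\Lambda(U)-\Lambda\int v+\frac12\|v\|^2+C_\Lambda\zeta .
\]
Also $\Per U_1\leq\Per U+\Per D$. For small $\zeta$, passing from $U$ to $U_1$ thus lowers $\Per+\cN_\Lambda$ by at least $a$, and removes volume at most $|D|$. We repeat the operation. It must stop after a finite number $j$ of steps, because $\Per+\cN_\Lambda\geq0$.
\end{proof}

From now on $(U,V)$ is a minimizer of mass $M$. We write $\phi=\phi_U$ and $\eta=5\cI(M)/(3M)$.

\begin{proposition}\label{cap}
We have $\eta\leq C(\zeta+1/R)\leq\delta$. For each fixed $\Lambda\in(\mu_0,\infty]$ and all small $\zeta$, we have $\phi<\Lambda$, and
\begin{equation}\label{compare}
\cI(M)\leq\Per U'+\cN_\Lambda(U')+\eta\,(M-|U'|)_+
\qquad\text{for every bounded }U'.
\end{equation}
\end{proposition}

\begin{proof}
A dilation by $t$ multiplies the two terms of the energy by $t^2$ and $t^5$. So $\cI$ is nondecreasing and $\cI(M)/M^{5/3}$ is nonincreasing. It follows that
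\begin{equation}\label{lip}
\cI(M)\leq\cI(M')+\eta\,(M-M')_+\qquad\text{for all }M'\geq0,
\end{equation}
which proves \eqref{compare} for $\Lambda=\infty$.

A ball of volume $2M$ has $\cN_3\leq6\zeta M$. Lemma \ref{nucleation} turns it into a set of energy at most $C(\zeta M+M^{2/3})$, and the volume lost obeys a bound of the same form. The remaining volume is at least $M$, so the bound on $\eta$ follows.

For finite $\Lambda$, apply Lemma \ref{nucleation} to $U'$ and use \eqref{lip}. This gives \eqref{compare} with the extra term $-j(1/C_\Lambda-\eta C_\Lambda)$ on the right, where the bracket is positive for small $\zeta$. For $U'=U$ this forces $j=0$, so $\phi<\Lambda$.
\end{proof}

\section{Blow-up limits of minimizers}\label{sec:blowup}

Put $A=\R^3\setminus\overline U$ and $v=\one_V$. Since $0\leq\phi\leq3$ and $|\Delta\phi|\leq1$, the potential is bounded in $C^{1,1/2}(\R^3)$, uniformly in $\zeta$ and $M$.

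Let $(A',v')$ satisfy $0\leq v'\leq\one_{A'}$ and agree with $(A,v)$ outside a compact subset of a ball $B$. With $w=v'-v+\zeta(\one_{A'}-\one_A)$, inequality \eqref{compare} and Lemma \ref{obstacle}-\cc3 give
\begin{equation}\label{local}
\Per(A;B)\leq\Per(A';B)-\int\phi\,w+\frac12\|w\|^2+\eta\,|A\triangle A'| .
\end{equation}
If $v'=v\one_{A'}$, then $|w|\leq2\cdot\one_{A\triangle A'}$ and $\|w\|^2\leq C|A\triangle A'|^{5/3}$. Hence
$\Per(A;B)\leq\Per(A';B)+C|A\triangle A'|$ on unit balls.

We use the following standard facts about such almost minimizers in $\R^3$ \cite[Chapters 21, 26 and 28]{Maggi}. They satisfy uniform density estimates. Every sequence has a subsequence that converges locally to an open set with $C^{1,\alpha}$ boundary, and the boundaries converge locally in $C^1$. A set that minimizes perimeter under all compact perturbations is empty, all of $\R^3$, or a half-space.

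\begin{proposition}\label{blowup}
Take arbitrary translates of minimizers with $\zeta_j\to0$ and $M_j\geq1/\zeta_j$. Along a subsequence, $A_j\to A_\infty$ as above and $\phi_j\to\phi_\infty$ in $C^1_{\rm loc}$. One of the following holds:
\begin{enumerate}
\item $A_\infty$ is a ball of radius $r_*$, and $\phi_\infty=\mu-G*\one_{A_\infty}\geq r_*^2/10$.
\item $A_\infty$ is a half-space or $\R^3$, and $\phi_\infty=0$.
\item $A_\infty$ is empty, and $\phi_\infty$ is constant.
\end{enumerate}
\end{proposition}

\begin{proof}
We drop the subscript $\infty$, and let $v$ be a weak-$*$ limit of $\one_{V_j}$. Then $\Delta\phi=v$, and $v=\one_A$ a.e.\ on $\{\phi>0\}$. As $\Delta\phi=0$ a.e.\ on $\{\phi=0\}$, we have $v=\one_{A\cap\{\phi>0\}}$. By Proposition \ref{cap}, $0\leq\phi\leq\mu_0$. The Riesz decomposition of a bounded subharmonic function in $\R^3$ gives
\[
\phi=\bar\mu-G*v,\qquad\bar\mu:=\sup\phi\leq\mu_0 .
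\]

\step1 We pass to the limit in \eqref{local}. Given a compact perturbation $(A',v')$ of $(A,v)$ in $B$, glue it to $(A_j,\one_{V_j})$ across a slightly smaller sphere on which the traces of $\one_{A_j}$ converge in $L^1$. The corresponding functions $w_j$ converge to $v'-v$ weakly in $L^2(B)$, hence strongly in the norm $\|\cdot\|$. We obtain
\begin{equation}\label{limitmin}
\Per(A;B)\leq\Per(A';B)-\int\phi\,(v'-v)+\frac12\|v'-v\|^2 .
\end{equation}
If $\bar\mu=0$, then $\phi=v=0$, and the choice $v'=0$ shows that $A$ minimizes perimeter. This gives \cc2 or \cc3. If $A$ is empty we have \cc3. From now on we assume $\bar\mu>0$ and $A\neq\varnothing$.

\step2 We show that every component of $A$ is bounded, by an argument in the spirit of Wiener's criterion at infinity. In this step the constants may depend on $\bar\mu$.

Let $x\in A$. If $\phi(x)\leq\bar\mu/2$, then $G*v(x)\geq\bar\mu/2$. Otherwise $\phi>0$ on a ball of fixed radius around $x$. There $v=\one_A$, and the density estimates give $G*v(x)\geq c$. In either case, since $v\leq1$, we can discard a small ball around $x$ and conclude that $\int v(y)(1+|x-y|)^{-1}dy\geq c$.

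An unbounded component would meet $\partial B_t$ for all large $t$. For those $t$ we would have
$\int v(y)\big(1+\big|t-|y|\big|\big)^{-1}dy\geq c$. Averaging in $t$ gives, for large $T$,
\begin{equation}\label{wiener}
\int v(y)\,K_T(|y|)\,dy\geq c,\qquad
K_T(s):=\frac1{\ln T}\int_T^{T^2}\frac{dt}{t\,(1+|t-s|)} .
\end{equation}
The range $|t-s|\geq s/2$ contributes at most $2/(1+s)$ to $K_T(s)$. The range $|t-s|<s/2$ occurs only if $2T/3<s<2T^2$, and then contributes at most $4\ln(1+T^2)/(s\ln T)$. Thus $K_T(s)\leq C/(1+s)$. Also $K_T(s)\to0$ as $T\to\infty$ for each fixed $s$. Since $G*v(0)<\infty$, dominated convergence contradicts \eqref{wiener}.

\step3 Let $D$ be a component of $A$, and put $v_1=v\one_D$ and $v_2=v-v_1$. Testing \eqref{limitmin} with $(A\setminus D,v_2)$ gives
\[
\Per D+\frac12\|v_1\|^2+\int v_1\,G*v_2\leq\bar\mu\int v_1 .
\]
So $v_1\neq0$. By \eqref{mu0} and $\bar\mu\leq\mu_0$, it follows that $\bar\mu=\mu_0$, that $v_2=0$, and that $(D,v)$ attains the infimum in \eqref{mu0}. Since every component carries charge, $A=D$.

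\step4 Let $D_t$ be the image of $D$ under a smooth flow, and test \eqref{limitmin} with $A'=D_t$ and $v'=\one_{D_t\cap\{\phi>0\}}$. Then $\int\phi\,(v'-v)=\int_{D_t}\phi-\int_D\phi$ and $\|v'-v\|^2=O(|t|^{5/3})$. Hence $H=\phi$ on $\partial D$, where $H$ is the sum of the principal curvatures. Since $\phi\in C^{1,1/2}$, Schauder theory shows that $\partial D$ is of class $C^3$. Lemma \ref{cavity} below now gives \cc1. The minimum of $\phi$ is $\mu-r_*^2/2=r_*^2/10$.
\end{proof}

\begin{lemma}\label{cavity}
Suppose that $(D,v)$ attains the infimum in \eqref{mu0}, that $D$ is a connected open set with $C^3$ boundary, and that $H+G*v=\mu_0$ on $\partial D$. Then $D$ is a ball of radius $r_*$, $v=\one_D$, and $\mu_0=\mu$.
\end{lemma}

The proof adapts the argument of \cite{CG} and is given in Appendix \ref{app:cavity}.

\begin{definition}
Let $D_1,\dots,D_k$ be the components of $A$ of diameter at most $10$. We put
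\[
D=\textstyle\bigcup_iD_i,\qquad W=A\setminus D,\qquad\Omega=\R^3\setminus\overline W .
\]
Then $\Omega$ is bounded and smooth, $U=\Omega\setminus\overline D$, and $\Per U=\Per\Omega+\Per D$.
\end{definition}

\begin{corollary}\label{micro}\leavevmode
\begin{enumerate}
\item Each $\partial D_i$ is $\delta$-close in $C^1$ to a sphere $\partial B_{r_*}(x_i)$. We have $D_i\subset V$ and $\operatorname{dist}(D_i,A\setminus D_i)\geq1/\delta$. On $B_{1/\delta}(x_i)$, the potential $\phi$ is $\delta$-close in $C^1$ to $\mu-G*\one_{B_{r_*}(x_i)}$.
\item $\phi+|\nabla\phi|\leq\delta$ on $\overline W$.
\item $\int_{\partial B_r(x)}(|\nabla\phi|+\one_D)\leq\delta r^2$ for all $x\in\partial\Omega$ and all $r>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
A blow-up centered at points of $\partial D$ has a bounded component, so it is of the first type in Proposition \ref{blowup}. A blow-up centered at points of $\overline W$ contains the origin in $\overline{A_\infty}$, by the density estimates. It cannot be of the first type, because $2r_*<10$, so it is of the second type. Arguing by contradiction, we obtain \cc1 and \cc2.

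For \cc3, let $L$ be the separation distance $1/\delta$ in \cc1, and fix $\ell\geq10$. By Proposition \ref{blowup}, for small $\zeta$ the integrand is at most $C\ell^{-2}$ outside the balls $B_\ell(x_i)$. If $\partial B_r(x)$ meets one of these balls, then $r\geq L/2$. In that case it meets at most $Cr^2/L^2$ of them, and each contributes at most $C\ell^2$. The integral is therefore at most $C(\ell^{-2}+\ell^2L^{-2})r^2$. Let $\zeta\to0$ and then $\ell\to\infty$.
\end{proof}

So far we know nothing about $\Omega$ on scales much larger than $1$.

\section{An area law for the bulk energy}\label{sec:area}

\subsection{Fillings of arbitrary sets}

We express the nonlocal term through a vector field, as in \cite{ACO}. Unlike there, we allow the divergence constraint to fail at a fixed price.

\begin{definition}
Let $S$ be a bounded set of finite perimeter. A \emph{filling} of $S$ is a pair $(T,X)$, where $T\subset S$ has finite perimeter, $X\in L^2(\R^3;\R^3)$ vanishes outside $S$, and the \emph{defect}
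\[
\nu:=\dv X-\zeta\one_S+(1+\zeta)\one_T
\]
is a finite measure on $\R^3$. We write $|\nu|$ for its total variation. The cost of the filling is
$\Per T+\frac12\int|X|^2+4|\nu|$, and $g(S)$ denotes the infimum of the costs.
\end{definition}

The filling $(\varnothing,0)$ shows that $g(S)\leq4\zeta|S|$. The function $g$ is translation invariant and is subadditive on disjoint sets. Since $\dv X$ has total mass zero, every filling satisfies
\begin{equation}\label{balance}
(1+\zeta)\,|S\setminus T|=|S|-\nu(\R^3).
\end{equation}
Let $Q_L$ be a cube of side $L$, and put $\bar g=\liminf_{L\to\infty}g(Q_L)/L^3\in[0,4\zeta]$.

\begin{theorem}\label{arealaw}
For $0<\zeta\leq1$ and every bounded set $S$ of finite perimeter,
\[
\big|\,g(S)-\bar g\,|S|\,\big|\leq C\sqrt\zeta\,\Per S .
\]
\end{theorem}

\begin{proof}
\step1 We prove the upper bound. Take a filling $(T,X)$ of $Q_L$ with cost $\kappa\leq5\zeta L^3$. By \eqref{balance} and the Cauchy--Schwarz inequality,
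\[
|T|\leq C\zeta L^3,\qquad\int|X|\leq C\sqrt\zeta\,L^3 .
\]
Let $\chi$ be a mollification of $\one_S$, so that $\int\chi=|S|$ and $\int|\nabla\chi|\leq\Per S$. Put $\chi_y=\chi(\cdot-y)$. Then
\begin{align*}
\nabla(\chi_y\one_T)&=\chi_y\nabla\one_T+\one_T\nabla\chi_y,\\
\dv(\chi_yX)-\chi_y\big(\zeta\one_{Q_L}-(1+\zeta)\one_T\big)&=\chi_y\nu+X\cdot\nabla\chi_y .
\end{align*}
We take total variations, integrate in $y$, and let $\chi\to\one_S$. Lower semicontinuity and Fatou's lemma show that $(T\cap(S+y),X\one_{S+y})$ is a filling of $Q_L\cap(S+y)$ for a.e.\ $y$, and that its cost $\kappa_y$ satisfies
\[
\int\kappa_y\,dy\leq\kappa\,|S|+\Big(|T|+4\int|X|\Big)\Per S .
\]
The inclusion $S+y\subset Q_L$ holds on a set of $y$ of measure at least $(L-\operatorname{diam}S)^3$, and there $\kappa_y\geq g(S)$. Let $\kappa\downarrow g(Q_L)$, divide by $L^3$, and let $L\to\infty$ along a sequence that realizes $\bar g$. This gives
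\begin{equation}\label{upper}
g(S)\leq\bar g\,|S|+C\sqrt\zeta\,\Per S .
\end{equation}

\step2 We prove the lower bound. Choose $\ell$ so that a translate of $S$ lies in $Q_\ell$. Then $Q_{j\ell}$ contains $j^3$ disjoint translates of $S$. The rest of this cube has volume $j^3(\ell^3-|S|)$ and perimeter at most $j^3\Per S+6j^2\ell^2$. Subadditivity, together with \eqref{upper} for the rest, gives
\[
g(Q_{j\ell})\leq j^3g(S)+\bar g\,j^3(\ell^3-|S|)+C\sqrt\zeta\,(j^3\Per S+6j^2\ell^2).
\]
Divide by $j^3$ and let $j\to\infty$. The lower limit of the left side is at least $\bar g\ell^3$, and the claim follows.
\end{proof}

\subsection{Comparison inequalities for the aggregate}

Fillings produce competitors as follows. Suppose $\rho_{U'}\leq\dv X-\nu$, with $X\in L^2$ and a finite measure $\nu$. Testing with the maximizer for $\cN_3(U')$, which lies in $C^1_c$, gives
\begin{equation}\label{dual}
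\cN_3(U')\leq\frac12\int|X|^2+3|\nu| .
\end{equation}
Conversely, the minimizer produces fillings. Since $D\subset V$, we have $-\Delta\phi=\zeta-(1+\zeta)\one_D$ in $\Omega$. So for every $S\subset\Omega$ of finite perimeter,
\begin{equation}\label{own}
(D\cap S,\,-\one_S\nabla\phi)\text{ is a filling of }S\text{ with }|\nu|\leq\int_{\partial^*S}|\nabla\phi| .
\end{equation}

\begin{proposition}\label{global}
We have
\begin{equation}\label{twoterm}
\big|\cI(M)-(1+\zeta)\bar gM-4\pi R^2\big|\leq\delta R^2,\qquad
\big|\Per\Omega-4\pi R^2\big|\leq\delta R^2 .
\end{equation}
After a translation, $|\Omega\triangle B_R|\leq\delta R^3$.
\end{proposition}

\begin{proof}
Let $(T,X)$ be a filling of a ball $S$ of volume $(1+\zeta)M$, and put $U'=S\setminus T$. Then $\rho_{U'}\leq\dv X-\nu$, and $\big|M-|U'|\big|\leq|\nu|$ by \eqref{balance}. We use \eqref{compare} with $\Lambda=3$ and $\eta\leq1$, and then \eqref{dual}. Taking the infimum over fillings gives
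\[
\cI(M)\leq\Per S+g(S)\leq(1+\zeta)\bar gM+(1+\delta)\,4\pi R^2 .
\]

The filling \eqref{own} of $\Omega$ has $|\nu|\leq\delta\Per\Omega$, by Corollary \ref{micro}-\cc2. So \eqref{balance} gives $\big||\Omega|-(1+\zeta)M\big|\leq\delta\Per\Omega$, and
\[
\cI(M)\geq(1-\delta)\Per\Omega+g(\Omega)\geq(1+\zeta)\bar gM+(1-\delta)\Per\Omega .
\]
Since $|\Omega|\geq M$, the isoperimetric inequality gives $\Per\Omega\geq4\pi R^2$. This proves \eqref{twoterm}. The last statement follows from the stability of the isoperimetric inequality \cite{FMP}.
\end{proof}

Proposition \ref{global} still allows small handles, water pockets and satellites. To exclude them we need a local version. Its second ball will serve as a reservoir of volume.

\begin{proposition}\label{twoballs}
Let $x,x'\in\partial\Omega$, $r>0$ and $Z=B_r(x)\cup B_r(x')$. If $\Omega'$ has finite perimeter, $\Omega'\triangle\Omega\Subset Z$ and $|\Omega'|=|\Omega|$, then
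\[
\Per(\Omega;Z)\leq\Per(\Omega';Z)+\delta a,\qquad
a:=\Per(\Omega;Z)+\Per(\Omega';Z)+r^2 .
\]
\end{proposition}

\begin{proof}
By approximating $r$ from below, we may assume that $\partial Z\cap\partial U$ has zero area. By Corollary \ref{micro}, the filling \eqref{own} of $\Omega\cap Z$ has $|\nu|\leq\delta a$, and
\begin{equation}\label{inside}
g(\Omega\cap Z)\leq\Per(D;Z)+\frac12\int_Z|\nabla\phi|^2+\delta a .
\end{equation}
Let $(T',X')$ be any filling of $\Omega'\cap Z$, with defect $\nu'$. Put
\[
U'=\Omega'\setminus\big(T'\cup(D\setminus Z)\big),\qquad X=X'-\one_{\R^3\setminus Z}\nabla\phi .
\]
Then $\rho_{U'}\leq\dv X-\nu'-\nu_Z$, where $\nu_Z$ is carried by $\partial Z$ and $|\nu_Z|\leq\int_{\partial Z}|\nabla\phi|\leq\delta r^2$. Corollary \ref{micro}-\cc3 also gives
\[
\Per U'\leq\Per\Omega'+\Per T'+\Per(D;\R^3\setminus Z)+\delta r^2 .
\]
We have $|\Omega'\cap Z|=|\Omega\cap Z|$. So \eqref{balance}, applied to both fillings, gives $\big|M-|U'|\big|\leq|\nu'|+\delta a$.

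Now apply \eqref{compare} and \eqref{dual}. The contributions from outside $Z$ cancel. Taking the infimum over $(T',X')$, we get
\[
\Per(\Omega;Z)+\Per(D;Z)+\frac12\int_Z|\nabla\phi|^2\leq\Per(\Omega';Z)+g(\Omega'\cap Z)+\delta a .
\]
By Theorem \ref{arealaw}, $g(\Omega'\cap Z)\leq g(\Omega\cap Z)+C\sqrt\zeta\,a$. Together with \eqref{inside}, this proves the claim.
\end{proof}

\section{Shape of the aggregate}\label{sec:outer}

We fix the translation from Proposition \ref{global}. For $x\in\partial\Omega$ we measure flatness by
\[
\beta(x,r)=r^{-3}\min\big\{|(\Omega\triangle\Pi)\cap B_r(x)|:\Pi\text{ is a half-space with }x\in\partial\Pi\big\}.
\]
The strategy of this section, which goes from flatness at all scales to topology, is that of Reifenberg. For quasi-minimizers of perimeter it appears in \cite{AP}. We give a direct argument.

\begin{proposition}\label{flat}
For every $\eps\in(0,1)$ there is $c_\eps>0$ such that, for small $\zeta$, we have $\beta(x,r)\leq\eps$ for all $x\in\partial\Omega$ and all $0<r\leq c_\eps R$.
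\end{proposition}

\begin{proof}
\step1 We have $\Per(\Omega;B_r(x))\leq Cr^2$ for all $x\in\partial\Omega$ and $r>0$. To see this, replace $\Omega\cap B_r(x)$ by a ball of the same volume centered at $x$. Then apply Proposition \ref{twoballs} with $x'=x$ and radii decreasing to $r$.

\step2 Let $\zeta_j\to0$, $x_j\in\partial\Omega_j$ and $r_j/R_j\to0$. By Step 1, a subsequence of $(\Omega_j-x_j)/r_j$ converges locally to a set $S$. We show that $S$ minimizes perimeter, without a volume constraint.

Suppose not. Gluing in a better competitor, we get sets $\Omega_j'$ that differ from $\Omega_j$ only in $B_{Lr_j}(x_j)$, for some fixed $L$, and satisfy $\Per\Omega_j'\leq\Per\Omega_j-cr_j^2$. Their volumes are off by $O(r_j^3)$, and we correct this on a larger scale.

Let $\delta_j$ be the quantity in Proposition \ref{twoballs}. Choose $K_j\to\infty$ so slowly that $K_j^2\delta_j\to0$ and $s_j:=K_jr_j=o(R_j)$. By Proposition \ref{global} and averaging, some ball of radius $s_j$ has more than half of its volume in $\Omega_j$. By continuity, some ball $B_{s_j}(y_j)$ has exactly half. This ball contains a point $x_j'\in\partial\Omega_j$.

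Rescale $B_{s_j}(y_j)$ to $B_1$. Along a subsequence, the rescaled sets $\Omega_j$ converge to a set $S'$ that fills half of $B_1$. The rescaled balls $B_{Lr_j}(x_j)$ shrink to a point or escape to infinity. Choose $Y\in C_c^\infty(B_1;\R^3)$, vanishing near that point, with $\int_{S'}\dv Y\neq0$. The flow of $Y$ for a time $O(K_j^{-3})$ restores the volume. In the original scale it changes the perimeter by $O(K_j^{-3}s_j^2)=o(r_j^2)$.

Proposition \ref{twoballs}, with centers $x_j,x_j'$ and radius $2s_j$, now gives
$cr_j^2\leq o(r_j^2)+C\delta_jK_j^2r_j^2$. This is a contradiction.

\step3 Since $\partial\Omega_j$ is smooth and compact, $\max_x\beta(x,r)$ is continuous in $r$ and tends to $0$ as $r\to0$. If the proposition fails, then along some sequence the first radius $r_j$ at which this maximum equals $\eps$ satisfies $r_j/R_j\to0$. We blow up at a point where the maximum is attained.

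The limit $S$ satisfies $\beta(0,1)=\eps$, and $\beta(0,r)\leq\eps$ for all $r\leq1$. The second property implies $0\in\partial S$, because $\eps<|B_1|/2$. By Step 2, $S$ is then a half-space with the origin on its boundary. This contradicts $\beta(0,1)=\eps$.
\end{proof}

\begin{corollary}\label{sphere}\leavevmode
\begin{enumerate}
\item $B_{(1-\delta)R}\subset\Omega$ and $\Omega\cup\operatorname{supp}\phi\subset B_{(1+\delta)R}$.
\item For every $\eps\in(0,1)$ there is $c_\eps>0$ with the following property for small $\zeta$. If $x\in\partial\Omega$ and $r\leq c_\eps R$, then $\{y\in B_{2r}(x):(y-x)\cdot\omega>\eps r\}\subset W$ for some unit vector $\omega$.
\item For small $\zeta$, the surface $\partial\Omega$ is diffeomorphic to a sphere.
\end{enumerate}
\end{corollary}

\begin{proof}
By Proposition \ref{flat}, each of $\Omega$ and $W$ fills at least a quarter of every ball of radius at most $cR$ centered on $\partial\Omega$. So a point of $\partial\Omega$ at distance $d$ from $\partial B_R$ forces $|\Omega\triangle B_R|\geq c\min\{d,R\}^3$. With Proposition \ref{global} this proves the inclusions for $\Omega$ in \cc1. The inclusion for $\operatorname{supp}\phi$ follows from Lemma \ref{obstacle}-\cc2. The same argument, applied to the optimal half-space in $B_{4r}(x)$, proves \cc2.

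For \cc3, let $\theta_r$ be the standard radial mollifier supported in $\overline{B_r}$, and put $u_r=\theta_r*\one_\Omega$. Suppose $u_r(y)=1/2$. Then $B_r(y)$ contains a point $x\in\partial\Omega$. At $y$, the pair $(u_r,r\nabla u_r)$ differs by at most $C\beta(x,2r)$ from the corresponding pair for a half-space. For a half-space, $r|\nabla u_r|\geq c$ wherever $1/4\leq u_r\leq3/4$. By Proposition \ref{flat} there is thus a small fixed $c_0$ such that $1/2$ is a regular value of $u_r$ for every $0<r\leq c_0R$.

It follows that the compact surfaces $\{u_r=1/2\}$, for $0<r\leq c_0R$, are all diffeomorphic. For very small $r$ the surface is a normal graph over $\partial\Omega$. For $r=c_0R$, the function $u_r(R\,\cdot)$ is $\delta$-close in $C^1$ to the radial function $\theta_{c_0}*\one_{B_1}$, so the surface is a sphere.
\end{proof}

\section{Number of inverse micelles and the critical mass}\label{sec:count}

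\subsection{Distribution of the inverse micelles}

The inverse micelles keep the potential from rising above $\mu$. Their density therefore solves an obstacle problem, much as the vortex density does in a superconductor \cite{SS}. Note that $6\mu/(\zeta R^2)=(m_c/m)^{2/3}$.

\begin{proposition}\label{count}
Take a sequence of minimizers with $\zeta\to0$ and $\zeta R^2\to t\in[0,\infty]$. If $t<6\mu$, then eventually $k=0$. If $t\geq6\mu$, then $10\pi k/(\zeta M)\to\xi^3$, where $\xi\in[0,1]$ solves $1-3\xi^2+2\xi^3=6\mu/t$.
\end{proposition}

\begin{proof}
Put $\hat\phi=\phi(R\,\cdot)$ and $\hat\sigma=\zeta^{-1}(1+\zeta)\one_{D/R}$. By Corollary \ref{sphere}-\cc1,
\begin{equation}\label{macro}
-\Delta\hat\phi=\zeta R^2\,(1-\hat\sigma)\qquad\text{in }B_{1-\delta}.
\end{equation}
Each $|D_i|$ is within $\delta$ of $|B_{r_*}|=10\pi$. So for $t\geq6\mu$ it suffices to show that $\int\hat\sigma\to|B_\xi|$.

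\step1 Let $t=\infty$. Since $\hat\phi$ is bounded, \eqref{macro} gives $\hat\sigma\to1$ in distributions on $B_1$. On the other hand, $D\subset V$ gives $\int\hat\sigma\leq(1+\zeta)|B_1|$. Hence $\int\hat\sigma\to|B_1|$.

\step2 Let $t<\infty$. We have $-\Delta\hat\phi\leq\zeta R^2$ in $\R^3$, and $\hat\phi=0$ outside $B_{1+\delta}$. The maximum principle gives
\begin{equation}\label{torsion}
\hat\phi(x)\leq\tfrac16\,\zeta R^2\big((1+\delta)^2-|x|^2\big)_+ .
\end{equation}
By Corollary \ref{micro}-\cc1, within distance $o(R)$ of every $x_i$ there are points where $\phi\geq\mu-o(1)$. So eventually $k=0$ if $t<6\mu$. For $t\geq6\mu$, the supports of $\hat\sigma$ eventually stay in a fixed compact subset of $B_1$.

\step3 Let $6\mu\leq t<\infty$. Along a subsequence, $\hat\sigma\rightharpoonup\sigma$ as measures and $\hat\phi\to\psi$ in $L^1$. The function $\psi+t|x|^2/6$ is subharmonic, and we use its upper semicontinuous representative. By Proposition \ref{cap}, \eqref{macro} and \eqref{torsion},
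\[
0\leq\psi\leq\mu,\qquad\psi\in H_0^1(B_1),\qquad-\Delta\psi=t\,(1-\sigma)\quad\text{in }B_1 .
\]

We claim that $\psi=\mu$ on $\operatorname{supp}\sigma$. Any point $x$ of this support is a limit of points $x_i/R$. The mean of $\phi$ over $B_\ell(x_i)$ is at least $\mu-C/\ell-o(1)$ for fixed $\ell$. The means of the subharmonic function $\phi+\zeta|\cdot-x_i|^2/6$ over balls around $x_i$ increase with the radius. Hence the mean of $\psi$ over $B_s(x)$ is at least $\mu-ts^2/10$. Letting $s\to0$ proves the claim.

Let $\psi_*\in H_0^1(B_1)$ solve $-\Delta\psi_*=t(1-\one_{B_\xi})$. It is radially nonincreasing, and on $B_\xi$ it equals $t(1-3\xi^2+2\xi^3)/6=\mu$. The measure $\sigma$ has a bounded potential and thus finite energy. Therefore
\[
\int|\nabla(\psi-\psi_*)|^2=-t\int(\mu-\psi_*)\,d\sigma-t\int_{B_\xi}(\mu-\psi)\leq0 .
\]
So $\sigma=\one_{B_\xi}$, and $\int\hat\sigma\to|B_\xi|$.
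\end{proof}

\subsection{Minimizers without inverse micelles}

\begin{proposition}\label{micelle}
If $\zeta$ is small and $k=0$, then $(U,V)$ is the spherical micelle.
\end{proposition}

\begin{proof}
Here $U=\Omega$. By Proposition \ref{count} we have $\zeta R^2\leq C$, and hence $\eta\leq C/R$.

\step1 We show that $p:=\max_{\overline W}\phi\leq C/R$. We may assume $p>0$. Since $\phi$ is subharmonic in $W$, the maximum is attained at some $x\in\partial\Omega$. Put $h(r)=\sup_{B_r(x)}\phi+\zeta r^2$.

Let $\eps$ be small and $\sqrt{6p}/\eps<r\leq c_\eps R$. By Corollary \ref{sphere}-\cc2 and Lemma \ref{obstacle}-\cc2, $\phi$ vanishes on $\{y\in B_r(x):(y-x)\cdot\omega\geq2\eps r\}$. Let $b$ solve $-\Delta b=1$ in the half-ball $\{|y|<1,\ y\cdot\omega<0\}$, with $b=0$ on the flat part of the boundary and $b=1$ on the curved part. Then $b(y)\leq C|y|$. With $z=x+2\eps r\omega$, the comparison principle gives $\phi(y)\leq h(r)\,b(2(y-z)/r)$ on the corresponding half-ball around $z$. Hence
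\[
h(\eps r)\leq C\eps\,h(r)\leq\eps^{3/4}h(r),
\]
once $\eps$ is fixed small enough.

By \eqref{torsion}, $h(c_\eps R)\leq C\zeta R^2$. We iterate until the radius is at most $\sqrt{6p}/\eps$, and obtain $p\leq C\zeta R^2(\sqrt p/R)^{3/4}$. Thus $pR\leq C\zeta^{8/5}R^3\leq C\zeta^{1/10}$.

\step2 Smooth deformations in \eqref{local}, with $v'=v\one_{A'}$, give $|H|\leq2p+\eta\leq C/R$ on $\partial\Omega$. So the surfaces $\partial\Omega/R$ have uniformly bounded mean curvature. By Proposition \ref{global} and Corollary \ref{sphere}, as $\zeta\to0$ they converge to the unit sphere in the Hausdorff distance, and their area measures converge to that of the sphere. Allard's regularity theorem \cite{Allard} upgrades this to convergence in $C^1$.

We move the barycenter of $\Omega$ to the origin. Then $\partial\Omega=\{R(1+f(\omega))\,\omega:|\omega|=1\}$ with $\|f\|_{C^1}\leq\delta$. Since $|\Omega|=|B_R|$, Fuglede's inequality \cite{Fuglede} gives
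\[
\Per\Omega-\Per B_R\geq cR^2\|f\|_{H^1}^2 .
\]

\step3 We transplant the radial function $\phi_{B_R}$ along rays, as in \cite{PS}, by setting $\psi(y)=\phi_{B_R}\big(y/(1+f(y/|y|))\big)$. Let $\langle\cdot\rangle$ denote the mean over the unit sphere. Since $\langle(1+f)^3\rangle=1$, we have $\langle1+f\rangle\leq1$ and
\[
\int\rho_\Omega\,\psi=\int\rho_{B_R}\phi_{B_R},\qquad
\int|\nabla\psi|^2=\Big\langle1+f+\frac{|\nabla f|^2}{1+f}\Big\rangle\int|\nabla\phi_{B_R}|^2 .
\]
So $\cN(\Omega)\geq J_\Omega(\psi)\geq(1-C\|f\|_{H^1}^2)\,\cN(B_R)$. Lemma \ref{obstacle}-\cc3 with $v=0$ gives $\cN(B_R)\leq C\zeta^2R^5\leq CR$. Therefore
\[
0\geq\cE(\Omega)-\cE(B_R)\geq(cR^2-CR)\,\|f\|_{H^1}^2 .
\]
As $R$ is large, $f=0$. Thus $U=B_R$, and $V=V_{B_R}$ is the adjacent shell.
\end{proof}

\subsection{Proofs of the main theorems}\label{sec:end}

We return to the original units and now allow all $m>0$.

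\begin{proof}[Proof of Theorem \ref{shape}]
Let $m_0$ be the supremum of the masses at which the spherical micelle is a minimizer. Since $\zeta=o(m_c)$, Propositions \ref{count} and \ref{micelle} show that $m_0/m_c\to1$, and that $k\geq1$ for $m>m_0$.

Let $m<m_0$, and choose $m_1>m$ at which the micelle is a minimizer. Every pair of mass $m$ is the dilation by $s=(m/m_1)^{1/3}<1$ of a pair $(U_1,V_1)$ of mass $m_1$. Its energy is
\[
s^2\big((1-s^3)\Per U_1+s^3E(U_1,V_1)\big).
\]
The micelle minimizes both terms, and only balls minimize the first. With Lemma \ref{obstacle}-\cc3 this proves \cc4.

For $m<\zeta$ the minimizer is thus the micelle, and \cc1--\cc3 hold with $k=0$. For $m\geq\zeta$ they follow from Corollary \ref{sphere}, Corollary \ref{micro} and Proposition \ref{count}, respectively, since $\zeta M=m/\zeta$. The bound in \cc3 is uniform in $m$ because Proposition \ref{count} covers every limit $t\in[0,\infty]$.
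\end{proof}

\begin{proof}[Proof of Theorem \ref{expansion}]
Put $e'=\zeta^{-2/3}(1+\zeta)\bar g\leq C\zeta^{1/3}$. For $m\geq\zeta$, inequality \eqref{twoterm} reads $|I(m)-e'm-4\pi r_m^2|\leq\delta r_m^2$. For $m<\zeta$ the same bound holds, because the nonlocal energy of the micelle is at most $Cm^{5/3}$. So $I(m)/m>e'$ for all $m$, and $I(m)/m\to e'$ as $m\to\infty$. Hence $e'=e(\zeta)$, and
\[
\zeta^{-1/3}e(\zeta)=\lim_{M\to\infty}\frac{\cI(M)}{\zeta M} .
\]

For each $\Lambda>\mu$ and small $\zeta$, inequality \eqref{compare} with $U'=B_R$ gives $\cI(M)\leq4\pi R^2+\Lambda\zeta M$. So the limit is at most $\mu+\delta$.

For the lower bound, fix a large $\ell$. By Corollary \ref{micro}-\cc1,
\[
\cI(M)\geq\sum_{i=1}^k\Big(\Per D_i+\frac12\int_{B_\ell(x_i)}|\nabla\phi|^2\Big)\geq k\,(10\pi\mu-C/\ell)
\]
for small $\zeta$. By Theorem \ref{shape}-\cc3, $10\pi k\geq(1-\delta)\zeta M$ for large $M$. So the limit is at least $\mu-\delta$.
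\end{proof}

\section{Discussion}\label{sec:discussion}

Screening makes distant aggregates independent of one another, but it does not force them to be thin. For small $\zeta$, tails are screened much more cheaply from inside than from the water side. The outer interface then carries almost no heads per unit area and acts as an ordinary surface with tension close to $1$. This is why the aggregate is round.

Our results do not address the conjectures of \cite{DSX} for $\zeta>\zeta_0$. Nor do they exclude membranes shaped like minimal surfaces for $\zeta$ somewhat below $\zeta_0$. By analogy with diblock copolymer melts, one may expect such membranes to give way to inverse cylinders, and then to inverse spheres, as $\zeta$ decreases. Locating these transitions is open.

Two questions remain within our regime. The first is the arrangement of the inverse micelles at the scale $\zeta^{1/3}$ of their mean spacing. The expansion in \cite{FLS} suggests that it is governed by the jellium problem, for which a body-centered cubic lattice is conjectured. The second is whether $\Omega/r_m$ has a limit as $m\to\infty$ with $\zeta$ fixed. If the inverse micelles crystallize, the limit may be a slightly anisotropic Wulff shape. Theorem \ref{shape} shows only that every limit is close to a ball.

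\appendix

\section{The optimal cavity}\label{app:cavity}

We need the following estimates. Let $K\subset\R^3$ be a compact connected domain with $C^3$ boundary and connected complement. Let $u$ be harmonic outside $K$, with $u=1$ on $\partial K$ and $u\to0$ at infinity. Then
\begin{equation}\label{capacity}
\int_{\partial K}|\nabla u|^2\geq4\pi,\qquad
\int_{\partial K}H|\nabla u|\geq4\int_{\partial K}|\nabla u|^2-8\pi .
\end{equation}
The first is due to Agostiniani and Mazzieri \cite{AM}. The second is \cite[Lemma 2.1]{CG}, whose proof uses only the stated properties of $K$.

\begin{proof}[Proof of Lemma \ref{cavity}]
We follow \cite[Proposition 2.4]{CG}, observing that the charge enters only through its total. Write $\Per D=4\pi\varrho^2$ and $\int v=4\pi q$. Optimality under dilations gives $\Per D=\|v\|^2=\frac23\mu_0\int v$, that is,
\begin{equation}\label{virial}
\varrho^2=\tfrac23\,\mu_0\,q .
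\end{equation}
The isoperimetric inequality and $v\leq\one_D$ give $\varrho^3\geq3|D|/(4\pi)\geq3q$. Since $\mu_0^3\leq243/20$, we get
\begin{equation}\label{qlower}
9q^2\leq\varrho^6=\tfrac8{27}\mu_0^3q^3\leq\tfrac{18}5q^3,
\qquad\text{so}\qquad q\geq\tfrac52 .
\end{equation}

Let $K$ be the complement of the unbounded component of $\R^3\setminus\overline D$. Define $s$ by $\int_{\partial K}|\nabla u|=4\pi s\varrho$. The measure $|\nabla u|\,d\mathcal H^2$ on $\partial K$ has potential $1$ on $K$. Integrating $H+G*v=\mu_0$ against it gives
\[
4\pi s\varrho\,\mu_0=\int_{\partial K}H|\nabla u|+4\pi q .
\]
Since $\partial K\subset\partial D$, the Cauchy--Schwarz inequality gives $\int_{\partial K}|\nabla u|^2\geq4\pi s^2$. So \eqref{capacity} implies
\[
\mu_0\varrho\geq\frac{q-2+4\max\{1,s^2\}}s\geq
\begin{cases}q+2,&q\leq6,\\ 4\sqrt{q-2},&q>6.\end{cases}
\]
By \eqref{virial}, $(\mu_0\varrho)^2\leq81q/10$. This rules out $q>6$. For $q\leq6$ it gives $(q-\frac85)(q-\frac52)\leq0$. Hence $q=5/2$, and all the inequalities leading to \eqref{qlower} are equalities. Thus $\mu_0=\mu$, $v=\one_D$, and $D$ is a ball with $\varrho^3=15/2$.
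\end{proof}

\section{Honeycomb candidates in the plane}\label{app:honeycomb}

\begin{proof}[Proof of Proposition \ref{planar}]
Put $b=1/\zeta$. Let $\mathsf H$ be a regular hexagon with apothem $a$, centered at the origin. Let $s(x)$ be its gauge function, so that $\mathsf H=\{s<1\}$. Then $\Per\mathsf H=2|\mathsf H|/a$ and $\int_{\mathsf H}|x|^2=5a^2|\mathsf H|/9$.

In the cell $\sqrt{1+b}\,\mathsf H$, we fill $\mathsf H$ with heads and the rest, of area $b|\mathsf H|$, with tails. Define
\[
X=-\frac b2\,x\quad\text{for }s\leq1,\qquad
X=\frac12\Big(1-\frac{1+b}{s^2}\Big)x\quad\text{for }1\leq s\leq\sqrt{1+b}.
\]
This field is continuous and vanishes on the boundary of the cell. Since $\dv(x/s^2)=0$ away from the origin, $\dv X=\one_U-b\one_V$. Integration over the level sets of $s$ gives
\[
\frac12\int|X|^2=\frac{5a^2|\mathsf H|}{36}\,(1+b)\,b^2\,\Theta(b),\qquad
\Theta(b):=\frac{(1+b)\ln(1+b)-b}{b^2}=\int_0^1\frac{1-\tau}{1+b\tau}\,d\tau .
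\]

Now take a $j\times j$ block of cells of the hexagonal tiling. Its outer perimeter is $O(j)$, and its nonlocal energy is at most $\frac12\int|X|^2$ summed over the cells. Any large mass can be matched by changing $a$ by $O(1/j)$. Optimizing in $a$, we get
\[
\limsup_{m\to\infty}\frac{I(m)}m\leq\min_{a>0}\Big(\frac2{ab}+\frac{5a^2}{36}(1+b)\,b\,\Theta(b)\Big)
=\sqrt[3]{\frac{10\,\Theta(b)}3}\;\sqrt[3]{\frac{9(\zeta+1)}8}.
\]
The function $\Theta$ is decreasing, and $\Theta(3)=(4\ln4-3)/9<0.29$. So the first factor on the right is less than $1$ for $\zeta\leq1/3$.

The functional in \cite[Conjecture 3.7]{DSX} is
\[
\rho^{-2}\Big(\rho\,E(U/\rho,V/\rho)-\sqrt[3]{9(\zeta+1)/8}\;m\Big),\qquad|U|=\rho m .
\]
Along our blocks it tends to $-\infty$ as $\rho\to0$, while $\one_U/\rho$ converges to a Dirac mass. The same holds for several disjoint blocks, which give any finite sum of Dirac masses. Such sums are dense, so the Gamma-limit equals $-\infty$ at every nonnegative measure of mass $m$, including those carried by closed curves.
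\end{proof}

\end{document}
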